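\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\Hs}{\mathcal H}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ILA}{\mathrm{RobILA}}
\newcommand{\SLA}{\mathrm{RobSLA}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\adj}{adj}

\title{Convergent Bounds on the Robust Average Inter-Sample Time\\ of Generic Hyperbolic Periodic Event-Triggered Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

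\begin{document}
\maketitle

\begin{abstract}
Cycles of finite abstractions bound the average inter-sample time of linear periodic event-triggered control (PETC). When the traffic is chaotic, these bounds can stay away from the value seen from almost every initial state. We weight the words of the abstraction with singular values. This gives a finite test that bounds the almost-everywhere value in any dimension, provided the transition matrices are nonsingular. The bounds converge to the exact value if every recurrent region is uniformly hyperbolic or a nondegenerate cycle, for generic plants and almost every triggering threshold. They also converge in a chaotic example left open by Gleizer and Mazo, where cycle bounds provably do not reach this value. Without assuming hyperbolicity or genericity, we prove that exponentially stable PETC can outperform all stabilizing multi-rate periodic schedules, on a set of initial states of positive measure, only if its traffic has positive entropy.
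\end{abstract}

\section{INTRODUCTION}

Event-triggered control, in the form proposed by Tabuada \cite{Tab}, updates the control input only when a condition on the state calls for it. Its periodic variant, PETC \cite{HDT}, tests the condition at multiples of a fixed period. The purpose of both is to sample less often, which makes the long-run average of the inter-sample times a basic figure of merit.

Work on this quantity follows two lines. The qualitative line studies the map that sampling induces on directions, mostly in the plane \cite{PSH,RT}. The quantitative line builds finite abstractions and bounds the average by their cycle means \cite{GM21}. It includes a data-driven version \cite{PM} and exact transition tests for a class of symmetric systems \cite{CWH}. Gleizer and Mazo \cite{GM} joined the two lines, observed that the traffic can be chaotic, and asked for \emph{robust} metrics, which disregard exceptional initial states. Their main quantitative result \cite[Thm.~10]{GM} is a lower bound obtained by deleting certain unstable cycles from the abstraction. It is exact if all strongly connected components (SCCs) are simple cycles and the minimizing cycle is realized by the system. They also showed that a stable periodic pattern of an exponentially stable PETC is a stabilizing schedule \cite[Prop.~9]{GM}, so that an advantage over periodic schedules needs aperiodic or chaotic traffic.

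These results leave two gaps. Simple cycles force zero entropy, so exactness is lost in the chaotic regime. There, \cite{GM} estimates the typical average by simulation, and we know of no later abstraction bound that has been shown to converge to it. It also remained open whether aperiodic traffic of zero entropy can give an advantage.

This work addresses both gaps, in arbitrary dimension.
\begin{enumerate}
\item[(i)] For nonsingular transition matrices, we give a finite test that certifies bounds on the almost-everywhere average (Theorem~\ref{thm:sound}).
\item[(ii)] Our main result, Theorem~\ref{thm:main}, states that these bounds converge to the exact value when each recurrent region is a nondegenerate cycle or is uniformly hyperbolic. This allows chaotic attractors and chaotic repellers. It holds for generic plants and almost every threshold. If the hyperbolic regions are expanding, an explicit nonresonance condition suffices.
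\item[(iii)] If an exponentially stable PETC outperforms all stabilizing periodic schedules on a set of positive measure, then its entropy is at least its decay rate times its robust average inter-sample time (Theorem~\ref{thm:chaos}). For generic plants and almost every threshold, we also determine the information carried by typical traffic, with no hyperbolicity assumption (Theorem~\ref{thm:info}).
\end{enumerate}

Several ideas are borrowed. Weighting orbits by their volume expansion is classical \cite{BR}, and Theorem~\ref{thm:info} is a relative of Pesin's formula and of the pointwise entropy inequalities for smooth maps in \cite{CCE,Bur}. Volume counts were applied to switched linear systems in \cite{DJM}. Lemma~\ref{lem:aval} is a simple form of the avalanche principle \cite{GS,DK}. The branching controlled in Lemma~\ref{lem:few} corresponds to Buzzi's multiplicity entropy \cite{Buz}, and its proof uses a minimal-dimension argument in the manner of Furstenberg \cite{Fur}. Discarding a null set of thresholds is familiar from influence systems and piecewise contractions \cite{Cha,GP}. The splitting of words into prefix, core and suffix is in the spirit of \cite{CT}.

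After the preliminaries in \S\ref{sec:pre}, the model and the problem appear in \S\ref{sec:model}. The qualitative results are in \S\ref{sec:qual} and the quantitative ones in \S\ref{sec:quant}. The chaotic example of \cite{GM} is treated in \S\ref{sec:ex}, and \S\ref{sec:end} discusses limitations. The longer proofs are in the Appendix.

\section{Mathematical Preliminaries}\label{sec:pre}

Throughout, $n\ge2$, norms are Euclidean and logarithms are natural. We write $\nu$ for the normalized Lebesgue measure on the unit ball of $\R^n$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$. A word $w$ has length $|w|$, and $w^\infty$ is its infinite repetition.

The singular values of $X\in\R^{n\times n}$ are $s_1(X)\ge\dots\ge s_n(X)$. We put
\[
\Delta_u(X)=s_1(X)\cdots s_u(X)=\|{\wedge^u}X\|,\qquad \Delta_0(X)=1.
\]
Following \cite{GM21}, $X$ is \emph{mixed} if its eigenvalues are simple and only conjugate ones share a modulus. It is \emph{of irrational rotations} if the arguments of its nonreal eigenvalues are irrational multiples of $\pi$.

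\begin{lem}\label{lem:vol}
(i) If $\Delta_u(X)>0$ and $\rho>0$, then $\nu\{x:|Xx|\le\rho|x|\}\le C\rho^u/\Delta_u(X)$, where $C$ depends only on $n$.

(ii) For a nonzero quadratic form $q$, the set $\{|q|\le\eta\}$ has volume $O(\sqrt\eta)$ inside any fixed ball.
\end{lem}
\begin{proof}
(i) In a basis of right singular vectors, the points concerned in the unit ball have $i$-th coordinate at most $\rho/s_i(X)$ in modulus, for each $i\le u$. (ii) Choose $e$ with $q(e)\ne0$. On each line parallel to $e$, the form is a quadratic polynomial with leading coefficient $q(e)$. Apply Fubini's theorem.
\end{proof}

\begin{lem}\label{lem:aval}
Let $1\le u<n$ and $0<\kappa\le1$. Suppose that nonsingular matrices $X_1,\dots,X_r$ satisfy
\[
\Delta_u(X_{i+1}X_i)\ge\kappa\,\Delta_u(X_{i+1})\Delta_u(X_i),\qquad s_{u+1}(X_i)\le\tfrac{\kappa^2}{16}s_u(X_i).
\]
Then $\Delta_u(X_r\cdots X_1)\ge(\kappa/2)^r\prod_i\Delta_u(X_i)$.
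\end{lem}
\begin{proof}
The singular value decomposition gives $Y_i:={\wedge^u}X_i/\Delta_u(X_i)=a_ib_i\T+Z_i$, with unit vectors $a_i,b_i$, $a_i\T Z_i=0$ and $\|Z_i\|\le\kappa^2/16$. Since $\|Y_{i+1}Y_i\|\ge\kappa$, we have $|b_{i+1}\T a_i|\ge7\kappa/8$. Suppose that $p:=|b_i\T v|\ge\kappa|v|/2$. Then $|Z_iv|\le\kappa p/8$, so
\[
\kappa|v|/2\le p\le|Y_iv|\le9p/8,\qquad |b_{i+1}\T Y_iv|\ge3\kappa p/4\ge\kappa|Y_iv|/2.
\]
Start from $v=b_1$ and iterate.
\end{proof}

\section{Periodic event-triggered control and its traffic}\label{sec:model}

Consider the plant $\dot\xi=A\xi+BK\hat\xi$, where $\hat\xi$ is the latest sample of the state. The trigger is checked with period $h$, and at most $\bar k\ge2$ periods separate two samples. Put
\[
M_k=e^{Akh}+\int_0^{kh}e^{As}\,ds\,BK,\qquad 1\le k\le\bar k.
\]
Under a quadratic triggering condition, the samples obey
\begin{equation}\label{eq:sys}
x_{j+1}=M_{k(x_j)}x_j,\qquad k(x)=\min\{k:\ k=\bar k\text{ or }x\T N_kx>0\},
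\end{equation}
with symmetric matrices $N_1,\dots,N_{\bar k-1}$ \cite[\S III]{GM}. \emph{Except in Theorem~\ref{thm:chaos}, all $M_k$ are assumed nonsingular.}

The state $x=x_0$ generates the words $w_m(x)=k(x_0)\dots k(x_{m-1})$. For $w=k_0\dots k_{m-1}$, let
\[
M_w=M_{k_{m-1}}\cdots M_{k_0},\qquad \avg(w)=\frac hm\sum_{j<m}k_j,\qquad \Q_w=\{x\ne0:w_m(x)=w\}.
\]
The behavioral entropy of \cite{GM} is $H=\limsup_m\frac1m\log\#\{w:|w|=m,\ \Q_w\ne\emptyset\}$. The $l$-complete abstraction $\mathcal S_l$ is the graph on the generated words of length $l$, with edges $kw\to wk'$.

\subsection{Thresholds and resonances}

We display the threshold $\theta$ of the trigger by writing
\[
N_k=P_k-\theta F_k,\qquad F_k\succ0.
\]
Every quadratic trigger belongs to such a family with $F_k=I$. The rule $|\xi-\hat\xi|>\sigma|\xi|$ has $P_k=(M_k-I)\T(M_k-I)$, $F_k=M_k\T M_k$ and $\theta=\sigma^2$. Define
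\[
\psi_k(x)=\frac{x\T P_kx}{x\T F_kx},\qquad d(x)=\min_{k<\bar k}|\psi_k(x)-\theta|.
\]
The \emph{margin} $d(x)$ says how much the $\psi_k$ may change without affecting $k(x)$. The $\psi_k$ are smooth, bounded and scale invariant, so there is a constant $c_\psi>0$ with
\begin{equation}\label{eq:lip}
|\psi_k(y)-\psi_k(x)|\le c_\psi|y-x|/|x|\qquad(x,y\ne0).
\end{equation}

\begin{defn}
Let $v\in\mathbb C^n$ range over the eigenvectors of all products $M_w$ with $|w|\ge1$. The threshold is \emph{nonresonant} if $v\T N_kv\ne0$ for all $v$ and $k<\bar k$; no complex conjugate is taken. The data $(M_k,P_k,F_k)$ are \emph{generic} if each of these products has finitely many eigendirections and $v\T F_kv\ne0$ for all $v$ and $k<\bar k$.
\end{defn}

For generic data, only countably many thresholds are resonant.

\begin{prop}
If $F_k=I$ or $F_k=M_k\T M_k$, then for almost every $(A,B,K)$ the $M_k$ are nonsingular and the data are generic.
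\end{prop}
\begin{proof}
Fix $w$ and $k$. Let $v(z)=\adj(zI-M_w)(1,\dots,1)\T$ and $q(z)=v(z)\T F_kv(z)$. If $q(z)\ne0$ at an eigenvalue $z$ of $M_w$, then $v(z)$ spans its eigenspace. Hence it suffices that $\det q(M_w)\ne0$. This determinant and those of the $M_k$ are analytic in $(A,B,K)$. They are nonzero at $K=0$, $A=\operatorname{diag}(1,\dots,n)$. Their zero sets are therefore null, and there are countably many of them.
\end{proof}

\subsection{Problem statement}

The robust smallest and largest limit averages are
\[
\ILA=\operatorname*{ess\,inf}_{x}\ \liminf_{m\to\infty}\avg(w_m(x)),\qquad
\SLA=\operatorname*{ess\,sup}_{x}\ \limsup_{m\to\infty}\avg(w_m(x)).
\]

\begin{rem}
Robustness is motivated in \cite{GM} as insensitivity to null sets, but it is formalized there by deleting unstable periodic behaviors. Under chaos, that deletion leaves other exceptional behaviors in place. We use the almost-everywhere value throughout. It is the quantity that \cite{GM} estimates by simulation in the chaotic case.
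\end{rem}

Repeating a word $w$ in open loop is a multi-rate periodic schedule, which stabilizes the plant exactly when $M_w$ is Schur. The benchmark for PETC is thus
\[
\tau_{\rm per}=\sup\{\avg(w):M_w\text{ is Schur}\},\qquad \sup\emptyset=0.
\]

\noindent\textbf{Problem Statement.} (i) Determine what traffic is needed to exceed $\tau_{\rm per}$. (ii) Obtain, from finite abstractions, certified bounds that converge to $\ILA$ and $\SLA$ in the presence of chaos.

\section{Qualitative analysis: the information in the traffic}\label{sec:qual}

\subsection{Outperforming periodic schedules}

The first result removes the aperiodic, non-chaotic alternative left by \cite[Prop.~9]{GM}. The matrices $M_k$ may be singular here.

\begin{thm}\label{thm:chaos}
Suppose that all solutions of \eqref{eq:sys} satisfy $|x_m|\le Ce^{-bt_m}|x_0|$, where $b>0$ and $t_m$ is the $m$-th sampling time. If $\SLA>\tau_{\rm per}$, then $H\ge b\cdot\SLA>0$.
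\end{thm}
\begin{proof}
Take $\tau_{\rm per}<\alpha<\SLA$. If $|w|=m$ and $\avg(w)\ge\alpha$, then $M_w$ is not Schur, so $\|M_w\|\ge1$. On $\Q_w$ we have $|M_wx|\le Ce^{-b\alpha m}|x|$. Lemma~\ref{lem:vol}(i) with $u=1$ gives $\nu(\Q_w)\le Ce^{-b\alpha m}$. If $H<b\alpha$, then $\sum_m\nu\{x:\avg(w_m(x))\ge\alpha\}<\infty$. The Borel--Cantelli lemma would give $\SLA\le\alpha$. Hence $H\ge b\alpha$, and we let $\alpha$ tend to $\SLA$.
\end{proof}

\subsection{An information formula}

An orbit that passes close to a switching surface can change its word under a small perturbation. The next lemma limits this branching and is used in both halves of the paper.

Fix a threshold $\theta_0$. Call $k_0\dots k_{m-1}$ \emph{$\delta$-admissible for $y\ne0$} if the vectors $y_0=y$, $y_{j+1}=M_{k_j}y_j$ satisfy, for all $j<m$,
\[
\psi_k(y_j)\le\theta_0+\delta\ \text{ for }k<k_j,\qquad \psi_{k_j}(y_j)\ge\theta_0-\delta\ \text{ if }k_j<\bar k.
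\]

\begin{lem}\label{lem:few}
Let $\theta_0$ be nonresonant and $\eps>0$. There are $\delta\in(0,1)$ and $C$ such that, for all $m$, every $y\ne0$ has at most $Ce^{\eps m}$ $\delta$-admissible words of length $m$.
\end{lem}

The proof is in the Appendix. Now write $\Phi_j=M_{w_j(x)}$, with $\Phi_0=I$, and define
\[
\mathcal I_m(x)=-\log\nu(\Q_{w_m(x)}),\qquad G_m(x)=\sum_{j=0}^m\frac{|x|^2}{|x_j|^2}\Phi_j\T\Phi_j .
\]
The first quantity is the information that $m$ inter-sample times reveal about the initial direction. The second is the Gramian of the same schedule replayed in open loop, normalized by the event-triggered trajectory.

\begin{thm}\label{thm:info}
(i) For every $\theta$ and almost every $x$, $\mathcal I_m(x)\ge\frac12\log\det G_m(x)-o(m)$.

(ii) If the data are generic, then for almost every $\theta$ and almost every $x$,
\[
\mathcal I_m(x)=\tfrac12\log\det G_m(x)+o(m).
\]
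\end{thm}
\begin{proof}
(i) The increments of $\log|x_j|$ are uniformly bounded. Divide each $\Q_w$ with $|w|=m$ into cells according to the integers $\lfloor\log(|x_j|/|x|)\rfloor$, where $j\le m$ runs over the multiples of $\lceil\sqrt m\rceil$. Each $\Q_w$ has at most $p_m=e^{o(m)}$ cells. If $y$ lies in the cell of $x$, then $y\T G_m(x)y\le e^{O(\sqrt m)}|y|^2$. So this cell has measure at most $e^{o(m)}\det G_m(x)^{-1/2}$.

The cells of measure at most $\nu(\Q_w)/(m^2p_m)$ have total measure at most $m^{-2}$. Almost every $x$ lies in such a cell for only finitely many $m$, which proves (i).

(ii) Fix $x$ with $|x|=1$, a number $\eps>0$ and a nonresonant $\theta_0$. Take $\delta$ from Lemma~\ref{lem:few}. As $\theta$ ranges over $(\theta_0-\delta,\theta_0+\delta)$, the word $w_m(x)$ stays $\delta$-admissible, so $x_m$ takes at most $Ce^{\eps m}$ values. The thresholds in this interval with $d(x_m)\le e^{-2\eps m}$ therefore have measure at most $Ce^{-\eps m}$, which is summable. Countably many such intervals cover the nonresonant thresholds. Also, only countably many $\theta$ make some $d(x_m)$ vanish. Letting $\eps\to0$ along a sequence gives
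\[
\min_{j<m}d(x_j)\ge e^{-o(m)}
\]
for almost every $\theta$. By Fubini's theorem, for almost every $\theta$ this holds for almost every $x$.

Put $r=\frac12\min\{1,\min_{j<m}d(x_j)/c_\psi\}$. If $v\T G_m(x)v\le r^2$, then $|\Phi_jv|\le r|x_j|$ for all $j\le m$. By \eqref{eq:lip}, $x+v$ generates $w_m(x)$, and it lies in the ball of radius $2$. Hence $\nu(\Q_{w_m(x)})\ge(r/2)^n\det G_m(x)^{-1/2}$, which is the reverse inequality.
\end{proof}

\begin{cor}
For generic data, almost every $\theta$ and almost every $x$,
\[
\limsup_m\frac{\mathcal I_m(x)}m>0\quad\Longleftrightarrow\quad\limsup_m\frac1m\log\frac{\|\Phi_m\|}{|x_m|}>0 .
\]
\end{cor}
\begin{proof}
Let $|x|=1$. Since $G_m\succeq I$, we have $\|\Phi_m\|^2/|x_m|^2\le\det G_m\le\big(\sum_{j\le m}\|\Phi_j\|^2/|x_j|^2\big)^n$.
\end{proof}

In this setting, typical traffic carries information at a positive rate exactly when the event-triggered trajectory does exponentially better than the worst case of its own open-loop replay.

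\section{Quantitative analysis: a weighted symbolic approach}\label{sec:quant}

A cycle bound treats all words alike. We instead charge each word for the proportion of states that can follow it.

\subsection{A finite test}

A \emph{region} is a scale-invariant semialgebraic subset of $\R^n\setminus\{0\}$. A finite family of regions is \emph{capturing} if every nonzero orbit eventually remains in one of them. The single region $\R^n\setminus\{0\}$ is an example. Another is the family of sets $\bigcup_{w\in\mathcal C}\Q_w$, where $\mathcal C$ runs over the SCCs of some $\mathcal S_{l_0}$ that contain a cycle.

Fix a region $\U$ and a depth $l\ge1$. Let $\W_l(\U)$ consist of the words $w_l(x)$ with $x_0,\dots,x_{l-1}\in\U$. For such a word $w$, let $g(w)$ be the supremum of $|M_wx|/|x|$ over these $x\in\Q_w$. For $0\le u<n$, put
\[
\kappa_u=\min\Big\{\frac{\Delta_u(M_{ww'})}{\Delta_u(M_w)\Delta_u(M_{w'})}:\ ww'\in\W_{2l}(\U),\ |w|=l\Big\}\in(0,1],
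\]
with $\min\emptyset=1$. Call $u$ \emph{accepted} if $u=0$, or if $s_{u+1}(M_w)\le\kappa_u^2s_u(M_w)/16$ for all $w\in\W_l(\U)$.

\begin{defn}
A real number $\alpha$ is \emph{certified} on $\U$ at depth $l$ if, for some accepted $u$ and some $t\ge0$,
\begin{equation}\label{eq:test}
\sum_{w\in\W_l(\U)}\frac{g(w)^u}{\Delta_u(M_w)}\,e^{t(\alpha-\avg(w))}<\frac{\kappa_u}2 .
\end{equation}
Let $L_l(\U)\le\infty$ be the supremum of the certified numbers. For a capturing family $\{\U_i\}$, put $L_l=\min_iL_l(\U_i)$.
\end{defn}

\begin{thm}\label{thm:sound}
Let the $M_k$ be nonsingular. For every threshold, capturing family and depth, $L_l\le\ILA$.
\end{thm}
\begin{proof}
Assume \eqref{eq:test}, and let $\rho<1$ be the ratio of its two sides. Let $\U^\infty$ be the set of states whose whole orbit lies in $\U$. For $x\in\U^\infty$, cut $w=w_{rl}(x)$ into blocks $w^1,\dots,w^r$ of length $l$. Then $|M_wx|\le|x|\prod_ig(w^i)$. Moreover $\Delta_u(M_w)\ge(\kappa_u/2)^r\prod_i\Delta_u(M_{w^i})$, by Lemma~\ref{lem:aval} if $u\ge1$ and trivially if $u=0$. Lemma~\ref{lem:vol}(i) gives
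\[
\nu(\U^\infty\cap\Q_w)\le C\prod_{i=1}^r\frac{2\,g(w^i)^u}{\kappa_u\Delta_u(M_{w^i})}.
\]
If $\avg(w)\le\alpha$, then $\prod_ie^{t(\alpha-\avg(w^i))}\ge1$. Summing over all choices of blocks yields
\[
\nu\{x\in\U^\infty:\avg(w_{rl}(x))\le\alpha\}\le C\rho^r .
\]
Thus $\liminf_m\avg(w_m(x))\ge\alpha$ almost everywhere on $\U^\infty$. Preimages of null sets under \eqref{eq:sys} are null, and a finite prefix does not affect the limit. So the inequality holds for almost every orbit that eventually remains in $\U$.
\end{proof}

\begin{rem}
Taking $u=0$ and $t$ large gives $L_l(\U)\ge\min\{\avg(w):w\in\W_l(\U)\}$. For the region of an SCC, this is at least its minimum cycle mean minus $O(1/l)$. The choice $u=0$ therefore recovers the cycle bound in the limit, and the gain comes from $u\ge1$.
\end{rem}

\subsection{Cyclic and hyperbolic regions}

\begin{defn}
A region $\U$ is \emph{cyclic} if there is a word $\beta$ such that $M_\beta$ is mixed and of irrational rotations, and all words in all $\W_l(\U)$ are factors of $\beta^\infty$.
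\end{defn}

These are the simple cycles of \cite{GM}, under the nondegeneracy conditions used there to verify cycles. The second class is defined by uniform hyperbolicity of the motion of directions. A \emph{segment} is a word $k_0\dots k_{m-1}$ together with nonzero vectors satisfying $x_{j+1}=M_{k_j}x_j$. It is an \emph{orbit segment} if $k_j=k(x_j)$ for all $j<m$. For $i\le j$, put
\[
T_{j,i}=\frac{|x_i|}{|x_j|}M_{k_{j-1}}\cdots M_{k_i}.
\]

\begin{defn}
Let $0\le u<n$, let $C_0$ be a positive integer and let $\lambda\in(0,1)$ be rational. A segment has \emph{type} $(u,C_0,\lambda)$ if there are splittings $\R^n=E_j^+\oplus\R x_j\oplus E_j^-$, with $\dim E_j^+=u$ and projections of norm at most $C_0$, such that for $0\le i\le j\le m$,
\[
T_{j,i}E_i^\pm=E_j^\pm,\qquad \|T_{j,i}|_{E_i^-}\|\le C_0\lambda^{j-i},\qquad \|T_{j,i}^{-1}|_{E_j^+}\|\le C_0\lambda^{j-i}.
\]
A region $\U$ is \emph{hyperbolic} if all orbit segments with $x_0,\dots,x_{m-1}\in\U$ have a common type. It is \emph{expanding} if this holds with $u=n-1$.
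\end{defn}

No Markov property, transitivity or transversality to the switching surfaces is required. The test \eqref{eq:test} does not need to know the type or the splittings.

Fix a type, and note that subsegments inherit it. Let $\Hs_m=\Hs_m(\theta)$ be the set of words of the orbit segments of this type and of length $m$. Define the weights
\[
\omega(w)=\frac{s_{u+1}(M_w)^u}{\Delta_u(M_w)}\le1,\qquad \omega(\W)=\sum_{w\in\W}\omega(w).
\]

\begin{lem}\label{lem:weights}
Uniformly over segments of a fixed type, with word $w=w'w''$ of length $m$,
\[
s_{u+1}(M_w)\asymp\frac{|x_m|}{|x_0|},\qquad \omega(w)\asymp\big|\det T_{m,0}|_{E_0^+}\big|^{-1},
\]
\[
\omega(w)\asymp\omega(w')\omega(w''),\qquad \Delta_u(M_w)\asymp\Delta_u(M_{w'})\Delta_u(M_{w''}).
\]
If $u\ge1$, then also $s_{u+1}(M_w)\le C\lambda^ms_u(M_w)$.
\end{lem}
\begin{proof}
Up to uniformly bounded changes of basis, $T_{m,0}=\operatorname{diag}(T^+,1,T^-)$. The $u$ singular values of $T^+$ are at least $\lambda^{-m}/C_0$, and those of $T^-$ are at most $C_0\lambda^m$. Hence $s_{u+1}(T_{m,0})\asymp1$, $\Delta_u(T_{m,0})\asymp|\det T^+|$ and, if $u\ge1$, $s_u(T_{m,0})\ge c\lambda^{-m}$. Finally, both $|\det T^+|$ and $|x_m|/|x_0|$ are multiplicative along the segment.
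\end{proof}

\subsection{Computing robust metrics}

The weights bound volumes from above. The difficulty is the converse, because the switching surfaces may cut $\Q_w$ down to a volume much smaller than $\omega(w)$. The next result says that, in aggregate, this loss disappears once a few letters are deleted at both ends. Let $w^{a,a'}$ be $w$ without its first $a$ and last $a'$ letters. The following two propositions are proved in the Appendix.

\begin{prop}\label{prop:compare}
Fix a type. If the data are generic, then for almost every $\theta$ there are $C,\gamma>0$ such that, for all $m$ and all $\W\subseteq\Hs_m$,
\begin{equation}\label{eq:compare}
\omega(\W)\le Ce^{-\gamma m}+C\sum_{a+a'\le m}e^{-\gamma(a+a')}\,\nu\Big(\bigcup_{w\in\W}\Q_{w^{a,a'}}\Big).
\end{equation}
If $u=n-1$, this holds for every nonresonant $\theta$, whether or not the data are generic.
\end{prop}

\begin{prop}\label{prop:cyclic}
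If $\theta$ is nonresonant and $\U$ is cyclic, then $\liminf_lL_l(\U)\ge\ILA$.
\end{prop}

\begin{thm}\label{thm:main}
Let the $M_k$ be nonsingular.
\begin{enumerate}
\item[(a)] If the data are generic, there is a null set $\Theta\subset\R$ with the following property. For every $\theta\notin\Theta$ and every capturing family whose regions are cyclic or hyperbolic,
\[
L_l\le\ILA\ \text{ for all }l,\qquad \lim_{l\to\infty}L_l=\ILA .
\]
\item[(b)] The same conclusion holds for every nonresonant $\theta$ and every capturing family whose regions are cyclic or expanding.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\Theta$ consist of the resonant thresholds and the exceptional sets of Proposition~\ref{prop:compare} for the countably many types. By Theorem~\ref{thm:sound} and Proposition~\ref{prop:cyclic}, it suffices to prove $\liminf_lL_l(\U)\ge\ILA$ for a hyperbolic region $\U$ whose type satisfies \eqref{eq:compare}.

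We have $\W_l(\U)\subseteq\Hs_l$. By Lemma~\ref{lem:weights}, $g(w)^u/\Delta_u(M_w)\le C\omega(w)$ and $\kappa_u\ge c$, uniformly in $l$. The same lemma shows that $u$ is accepted for large $l$. By \eqref{eq:compare}, $\sup_l\omega(\Hs_l)<\infty$.

Fix $\alpha<\alpha'<\ILA$, and let $\W'_l=\{w\in\Hs_l:\avg(w)\le\alpha'\}$. For fixed $a,a'$, the shortened words $w^{a,a'}$ with $w\in\W_l'$ have average at most $\alpha'+o(1)$ as $l\to\infty$. By the definition of $\ILA$, almost every state generates such a word for only finitely many $l$. So each measure in \eqref{eq:compare} tends to zero, and dominated convergence gives $\omega(\W_l')\to0$.

The left side of \eqref{eq:test} is therefore at most
\[
Ce^{-t(\alpha'-\alpha)}+C_t\,\omega(\W'_l),
\]
where $C$ is independent of $t$ and $l$, and $C_t$ is independent of $l$. Choose $t$ so that the first term is below $c/4$. For all large $l$ the second is below $c/4$ too, and $\alpha$ is certified.
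\end{proof}

The proofs use only that $\avg$ is the mean of a real function of the letters, so they apply to $-\avg$. Explicitly, reverse the sign of the exponent in \eqref{eq:test}, take the infimum of the certified $\alpha$, and maximize over the regions. Call the result $\bar L_l$.

\begin{cor}\label{cor:two}
For all $l$, $\bar L_l\ge\SLA$. Under the hypotheses of Theorem~\ref{thm:main}(a) or (b), $\bar L_l\to\SLA$. If, in addition, the limit average equals a constant $\tau_*$ almost everywhere, then the intervals $[L_l,\bar L_l]$ contain $\tau_*$ and their lengths tend to zero.
\end{cor}

\begin{rem}
Suppose that signs of integer polynomials in the coefficients of the system and of the regions can be decided. This is so for algebraic coefficients and for those of \S\ref{sec:ex}. Quantifier elimination then yields $\W_l(\U)$, $g(w)$ and $\kappa_u$. As \eqref{eq:test} is strict, a search over $l$, $u$ and rational $\alpha,t$ finds a certified enclosure of $\tau_*$ of any prescribed width in finite time.
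\end{rem}

\section{Numerical example}\label{sec:ex}

Consider Case 3 of \cite[Ex.~2]{GM}:
\[
A=\begin{bmatrix}0&1\\-2&3\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad K=\begin{bmatrix}0&-6\end{bmatrix},\quad h=0.05,
\]
with the trigger $|\xi-\hat\xi|>0.32|\xi|$. The computation in \cite{GM} was interrupted with the lower bound $0.4$, while simulation suggested $0.417$. With $a=e^{kh}$,
\begin{equation}\label{eq:Mk}
M_k=\begin{bmatrix}a(2-a)&(a-1)(3-2a)\\-2a(a-1)&a(5-4a)\end{bmatrix},\qquad \det M_k=a(a^2-6a+6)\ne0 .
\end{equation}
One finds $N_1\prec0$ and $N_{10}\succ0$, so we take $\bar k=10$.

Describe the direction of $(1,q)\T$ by its slope $q$, and let $\varphi$ be the induced map on slopes. The slopes that do not trigger at step $k\ge2$ form nested intervals $D_k$. The letter is $2$ outside $D_2$ and is $k$ on $D_{k-1}\setminus D_k$. The map $\varphi$ is monotone on each component of the latter set. Table~\ref{tab} follows from \eqref{eq:Mk} by solving one quadratic equation per row and evaluating at the endpoints.

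\begin{table}[ht]
\centering
\caption{The intervals $D_k$, to within $10^{-3}$, and enclosures of the images of the components of $D_{k-1}\setminus D_k$.}\label{tab}
\begin{tabular}{c|ccc}
\hline
$k$&$D_k$&image of left component&image of right component\\ \hline
2&$[-2.166,\ 0.254]$&&\\
3&$[-1.238,-0.072]$&$[-1.72,-1.05]$&$[-0.43,-0.27]$\\
4&$[-0.975,-0.235]$&$[-0.90,-0.81]$&$[-0.63,-0.58]$\\
5&$[-0.844,-0.339]$&$[-0.72,-0.69]$&$[-0.78,-0.76]$\\
6&$[-0.763,-0.411]$&$[-0.67,-0.62]$&$[-0.91,-0.86]$\\
7&$[-0.707,-0.464]$&$[-0.66,-0.5911]$&$[-1.00,-0.93]$\\
8&$[-0.663,-0.506]$&$[-0.68,-0.594]$&$[-1.06,-0.97]$\\
9&$[-0.625,-0.543]$&$[-0.74,-0.62]$&$[-1.08,-0.97]$\\
10&$\emptyset$&\multicolumn{2}{c}{$[-1.04,-0.71]$ (one component)}\\ \hline
\end{tabular}
\end{table}

\begin{prop}
In this example, the limit average equals a constant $\tau_*>0.4$ almost everywhere. For the regions $\Q_2$ and $\U=\Q_3\cup\dots\cup\Q_{10}$, both $L_l$ and $\bar L_l$ converge to $\tau_*$. The bound of \cite[Thm.~10]{GM} is at most $0.4$ at every depth.
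\end{prop}
\begin{proof}
\emph{Nonresonance.} The resultant of the binary quadratic forms $\det[v,\ M_wv]$ and $v\T N_kv$ is a polynomial in $e^h$ with rational coefficients. As $h\to0$, $N_k\to-0.32^2I$, and $(M_w-I)/h$ tends to a positive multiple of $A+BK$, whose eigenvalues are $-1$ and $-2$. So for small $h>0$ all eigendirections are real and the resultant is nonzero. Since $e^{1/20}$ is transcendental, it is nonzero at $h=0.05$.

\emph{The regions.} The matrix $M_2$ has distinct positive eigenvalues, so $\Q_2$ is cyclic. Its dominant eigenvector has slope about $-0.83$, so all directions but one eventually enter $D_2$. By the table, $D_2$ is forward invariant. Thus the family is capturing.

Let $J=[-0.8441,-0.5910]$. The left endpoint of $D_5$ is below $-0.8442$, and $\varphi(-0.5910)>-0.84405$. With the table, this gives $\varphi(J)\subseteq J$. The branch with letter $3$ is increasing, with $\varphi(-1.72)>-1.38$ and $\varphi(-1.38)>-1.15$. Hence points of $D_2$ to the left of $J$ reach $J$ within five steps. Points to its right move into $J$, or to its left, within two steps.

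Let $J_6,\dots,J_{10}$ be the parts of $J$ with the indicated letters, and let $J'=J_8\cup J_9\cup J_{10}$. On these five parts, $\varphi$ is decreasing with $|\varphi'|$ at least $0.58$, $1.17$, $1.9$, $2.8$ and $3.9$, respectively. Moreover,
\begin{equation}\label{eq:trans}
\varphi(J_6\cup J_7\cup J_8)\subseteq J',\qquad J_8\subseteq\varphi(J_9)\subseteq J_7\cup J',\qquad \varphi(J_{10})\subseteq J_6\cup J_7 .
\end{equation}
So $|(\varphi^2)'|\ge1.1$ on $J$, and derivatives grow at a uniform exponential rate on $D_2$.

In orthonormal frames with first vector $x_j/|x_j|$, we have $T_{j+1,j}=\left[\begin{smallmatrix}1&b_j\\0&c_j\end{smallmatrix}\right]$, where $b_j$ is bounded and $|c_j|$ is the modulus of the angular derivative. The recursion $z_0=0$, $z_{j+1}=(z_j+b_j)/c_j$ is bounded by a geometric series. The lines $E_j^+$ spanned by $(z_j,1)\T$ show that $\U$ is expanding, and Theorem~\ref{thm:main}(b) applies.

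\emph{A single typical average.} We use the following theorem \cite{LY}. An interval map with finitely many $C^2$ branches, whose derivative has modulus at least some constant greater than $1$, has finitely many ergodic absolutely continuous invariant probabilities. Each is equivalent to Lebesgue measure on a finite union of intervals, and almost every orbit enters one of these unions.

Apply this to $\varphi^2$ on $J$, and average each measure with its image under $\varphi$. We obtain $\varphi$-ergodic measures, each equivalent to Lebesgue measure on a forward invariant finite union of intervals $S$; finite sets are ignored. We claim that $S\supseteq J_8$, so that these measures all coincide.

Suppose not. Then $S\not\supseteq J_9$, by \eqref{eq:trans}. Let $V$ be a longest interval in $S\cap J'$, and let $\ell>0$ be its length. By \eqref{eq:trans}, intervals of $S$ inside $J_6$, $J_7$, $J_8$ have length at most $\ell/0.58$, $\ell/1.17$, $\ell/1.9$. Those inside $J_9$ and $J_{10}$ then have length at most
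\[
\frac{\ell+\ell/1.17}{2.8}<0.67\ell\qquad\text{and}\qquad\frac{\ell/0.58+\ell/1.17}{3.9}<0.67\ell .
\]
So $V$ straddles exactly one endpoint of $J_9$.

If it is the left one, $\varphi(V\cap J_9)$ has right endpoint near $-0.628$ and does not cover $J_8$, so it lies in $J'$. This gives $\ell\le\ell/1.9+\ell/2.8<\ell$, which is impossible.

If it is the right one, $\varphi(V\cap J_{10})$ has right endpoint near $-0.7103$. It cannot lie in $J_7$, since that would give $\ell\le0.67\ell+\ell/(3.9\cdot1.17)<\ell$. So it contains $[-0.763,-0.711]$. The image of this interval contains $[-0.653,-0.625]$, whose image contains $J_8$. This contradiction proves the claim, and Birkhoff's theorem gives the constant $\tau_*$.

\emph{The gap.} The interior of $\varphi(J_8)\subseteq S$ contains the fixed points near $-0.668\in J_8$ and $-0.654\in J_9$. Hence, for every $l$, almost every orbit shows $l$ consecutive letters $8$, and $l$ consecutive letters $9$, with positive frequency. The two corresponding loops lie in the same SCC of $\mathcal S_l$. The loop of mean $8h=0.4$ is thus neither isolated nor absolutely unstable in the sense of \cite{GM}, and it is never deleted.

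By \eqref{eq:trans}, in $J$ every letter $6$ follows a $10$, and every $7$ follows a $9$ or a $10$. These pairs are disjoint and have mean at least $8$. All other letters are at least $8$, and a $9$ followed by a $9$ belongs to no pair. Since this occurs with positive frequency, $\tau_*>8h$.
\end{proof}

\section{DISCUSSION AND CONCLUSIONS}\label{sec:end}

Weighting an abstraction by singular values extends the computation of robust averages from simple cycles to hyperbolic chaos, under the genericity or nonresonance conditions of Theorem~\ref{thm:main}. The example shows that further refinement of the cycle bound cannot achieve this. Hyperbolicity and genericity are needed only for convergence, so the bounds can be trusted without verifying either.

There are limitations. Exactness is attained in the limit, whereas the simple-cycle criterion of \cite{GM} can stop at a finite depth. We give no rate of convergence and have not implemented the test, whose size grows exponentially with $l$ under chaos. For the robust limit inferior, which \cite{GM} also treats, the proof of Theorem~\ref{thm:sound} allows any region with $L_l(\U)=\infty$ to be discarded, but we prove no exactness. Convergence for regions that are neither cyclic nor uniformly hyperbolic remains open.

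\section*{APPENDIX}
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{lem:few}}

Margins and the matrices $N_k$ refer to $\theta_0$. On the compact space $\{1,\dots,\bar k\}^{\mathbb N_0}\times\mathbb P^{n-1}(\R)$, consider the continuous map
\[
\hat f(k_0k_1\dots,\,p)=(k_1k_2\dots,\,M_{k_0}p).
\]

\emph{Step 1: no $\hat f$-invariant probability gives positive mass to $\{d(p)=0\}$.} Suppose that one does, and let $\mu$ be its marginal on $\mathbb P^{n-1}(\R)\subset\mathbb P^{n-1}(\mathbb C)$. Then $\mu$ gives positive mass to some complex quadric $\{v\T N_kv=0\}$. Among the irreducible subvarieties of this quadric with positive mass, choose $V$ of least dimension.

By Poincar\'e recurrence, $\mu(V\cap M_w^{-1}V)>0$ for some nonempty word $w$. If $M_w^{-1}V\ne V$, this intersection is a finite union of varieties of smaller dimension, contrary to the choice of $V$. So $M_wV=V$.

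The Zariski closure of $\{M_w^j:j\in\mathbb Z\}$ in $\mathrm{GL}_n(\mathbb C)$ is an abelian algebraic group that preserves $V$. Its identity component contains $M_w^r$ for some $r\ge1$. Borel's theorem \cite[Thm.~10.4]{Bor} states that a connected solvable linear algebraic group acting on a nonempty complete variety has a fixed point. Hence $V$ contains an eigenvector of $M_w^r$. This contradicts nonresonance.

\emph{Step 2: small margins are rare.} For each $\eta>0$ there are $\delta\in(0,1)$ and $C$ such that every orbit of $\hat f$ satisfies
\[
\#\{j<m:d(p_j)\le\delta\}\le\eta m+C\qquad\text{for all }m.
\]
Otherwise there are orbit pieces of lengths $m_i\to\infty$ that spend a fraction at least $\eta$ of their time in $\{d\le1/i\}$. A weak limit of their empirical measures is invariant. It gives mass at least $\eta$ to each closed set $\{d\le\delta\}$, and so to $\{d=0\}$. This contradicts Step 1.

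\emph{Step 3: counting.} If $d(y_j)>\delta$, the only $\delta$-admissible letter is $k(y_j)$. A $\delta$-admissible word for $y$ is therefore determined by the times at which $d(y_j)\le\delta$ and by the letters at those times. The number of such words is at most $\sum_{i\le\eta m+C}\binom mi\bar k^i$, which is $O(e^{\eps m})$ if $\eta$ is small enough.\qed

\subsection{Proof of Proposition \ref{prop:compare}}

All segments in this subsection have the fixed type $(u,C_0,\lambda)$. We need two lemmas.

\begin{lem}\label{lem:geom}
The following hold with constants independent of $\theta$.

(i) Two segments $(x_j)$ and $(y_j)$ with the same word of length $2R$ satisfy $|\psi_k(x_R)-\psi_k(y_R)|\le C\lambda^R$ for all $k$.

(ii) Consider a segment with word $w$ of length $m$, and let $0<r\le1$. The ball of radius $2$ contains a set $\mathcal D$ of volume at least $cr^{n-1}\omega(w)$ such that, for $y_0\in\mathcal D$ and $y_{j+1}=M_{k_j}y_j$,
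\[
|\psi_k(y_j)-\psi_k(x_j)|\le r\lambda^{\min(j,m-j)}\qquad\text{for all }k\text{ and }0\le j\le m.
\]
If $u=n-1$, the right side can be replaced by $r\lambda^{m-j}$.
\end{lem}
\begin{proof}
(i) By Lemma~\ref{lem:weights}, applied to prefixes, $|y_j|/|y_0|\asymp|x_j|/|x_0|$. Use the splittings and the maps $T_{j,i}$ of the segment $(x_j)$. The vectors $z_j=T_{j,0}y_0/|y_0|$ are parallel to $y_j$ and have norm $\asymp1$. The bound on $z_0$ shows that the $E_R^-$ component of $z_R$ is $O(\lambda^R)$. The bound on $z_{2R}$ shows the same for its $E_R^+$ component. Now apply \eqref{eq:lip}.

(ii) For a small constant $c_1$, take
\[
\mathcal D=\Big\{s\frac{x_0}{|x_0|}+v^++v^-:\ \tfrac12\le s\le1,\ v^\pm\in E_0^\pm,\ |T_{m,0}v^+|\le c_1r,\ |v^-|\le c_1r\Big\}.
\]
The volume estimate follows from Lemma~\ref{lem:weights} and the bound on the projections. Also $|T_{j,0}v^+|\le C_0c_1r\lambda^{m-j}$ and $|T_{j,0}v^-|\le C_0c_1r\lambda^j$, so \eqref{eq:lip} gives the inequality. If $u=n-1$, then $v^-=0$.
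\end{proof}

Let $\mathcal B_R(\theta)\subseteq\Hs_{2R}(\theta)$ be the set of words of orbit segments with $d(x_R)\le\lambda^R$.

\begin{lem}\label{lem:gap}
For generic data and almost every $\theta$, there is $\gamma_0>0$ such that, for every $\eps>0$ and all $m,R$,
\begin{equation}\label{eq:gap}
\omega(\Hs_m)\le C_\eps e^{\eps m},\qquad \omega(\mathcal B_R)\le Ce^{-\gamma_0R}.
\end{equation}
If $u=n-1$, this holds for every nonresonant $\theta$, whether or not the data are generic.
\end{lem}
\begin{proof}
Fix a nonresonant $\theta_0$ and $\eps>0$, and take $\delta$ from Lemma~\ref{lem:few}. Put $\Theta_0=(\theta_0-\delta/2,\theta_0+\delta/2)$ and $\Hs_m^*=\bigcup_{\theta\in\Theta_0}\Hs_m(\theta)$. For each $w\in\Hs^*_m$, choose an orbit segment that realizes it, and let $\mathcal D_w$ be the set of Lemma~\ref{lem:geom}(ii) with $r=\delta/2$. The word $w$ is $\delta$-admissible for all points of $\mathcal D_w$. So no point belongs to more than $C_\eps e^{\eps m}$ of these sets. Comparing volumes gives
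\begin{equation}\label{eq:unif}
\omega(\Hs_m^*)\le C_\eps e^{\eps m}.
\end{equation}
This proves the first bound in \eqref{eq:gap} at every nonresonant threshold.

Suppose that the data are generic, and choose $\eps$ with $e^{2\eps}=\lambda^{-1/4}$. For $w\in\Hs^*_{2R}$, let $x^w$ be the middle state of the chosen segment. By Lemma~\ref{lem:geom}(i), $w\in\mathcal B_R(\theta)$ forces $|\psi_k(x^w)-\theta|\le C\lambda^R$ for some $k$. Thus, on $\Theta_0$,
\[
\omega(\mathcal B_R(\theta))\le f_R(\theta):=\sum_{w\in\Hs^*_{2R}}\sum_{k<\bar k}\omega(w)\,\mathbf 1\{|\psi_k(x^w)-\theta|\le C\lambda^R\}.
\]
By \eqref{eq:unif}, $\int f_R\,d\theta\le C\lambda^{3R/4}$. So $\sum_R\lambda^{-R/2}f_R$ is integrable, and hence finite almost everywhere. This gives the second bound for almost every $\theta\in\Theta_0$. Countably many such intervals cover all nonresonant thresholds.

Suppose instead that $u=n-1$ and $\theta=\theta_0$. The second half $w''$ of a word in $\mathcal B_R$ is realized by an orbit segment of length $R$ with initial margin at most $\lambda^R$. Build $\mathcal D_{w''}$ from that segment. By the last clause of Lemma~\ref{lem:geom}(ii), it lies in $\{|y|\le2,\ d(y)\le2\lambda^R\}$. Nonresonance implies $N_k\ne0$, so this set has volume $O(\lambda^{R/2})$ by Lemma~\ref{lem:vol}(ii). The overlap bound above shows that the second halves have total weight at most $C_\eps e^{\eps R}\lambda^{R/2}$. The first halves have total weight at most $C_\eps e^{\eps R}$. Lemma~\ref{lem:weights} gives $\omega(\mathcal B_R)\le C_\eps e^{2\eps R}\lambda^{R/2}$, and we take $\eps$ small.
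\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
Assume \eqref{eq:gap}, and let $R_0$ be a large integer, chosen below. In an orbit segment of length $m$, a \emph{window} is an integer interval $[j-R,j+R]\subseteq[0,m]$ with $R\ge R_0$ and $d(x_j)\le\lambda^R$. A time is \emph{free} if it lies in $[R_0,m-R_0]$ and in no window. Let $\mathcal O_m$ be the set of words of the orbit segments of length $m$ that have no free time.

\emph{Step 1: $\omega(\mathcal O_m)\le Ce^{-\gamma m}$.} In such a segment the windows cover $[R_0,m-R_0]$. Selecting windows greedily by decreasing length gives disjoint windows that contain at least a third as many times. Their radii satisfy $\sum_iR_i\ge(m-2R_0)/9$, and their number is $p\le m/(2R_0)$.

Put $\eps=\gamma_0/40$ and fix the positions of these windows. They cut the word into $p$ factors belonging to the sets $\mathcal B_{R_i}$, and $p+1$ other factors. By Lemma~\ref{lem:weights} and \eqref{eq:gap}, all words with these positions have total weight at most
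\[
C_\eps^{2p+1}\,e^{\eps m}\,e^{-\gamma_0(m-2R_0)/9},
\]
where $C_\eps\ge1$ does not depend on $R_0$. The positions are determined by at most $m/R_0$ endpoints, so for $m\ge1$ they can be chosen in at most $(2eR_0)^{m/R_0}$ ways. Choose $R_0$ so large that $C_\eps^{1/R_0}\le e^\eps$ and $(2eR_0)^{1/R_0}\le e^\eps$. The claim follows with $\gamma=\gamma_0/9-3\eps>0$.

\emph{Step 2: prefix, core and suffix.} Suppose that a segment has free times. Let $a$ be the first and $m-a'$ the last.

Every time in $[R_0,a-R_0]$ lies in a window. That window avoids $a$, so it is contained in $[0,a]$. Hence the prefix of length $a$ belongs to $\mathcal O_a$. In the same way, the suffix of length $a'$ belongs to $\mathcal O_{a'}$.

For $j\in[a,m-a']$, put $i=\min(j-a,\,m-a'-j)$ and $R=\max(R_0,i)$. The interval $[j-R,j+R]$ lies in $[0,m]$ and contains a free time, so it is not a window. Therefore $d(x_j)>\lambda^R\ge\lambda^{R_0}\lambda^i$. Apply Lemma~\ref{lem:geom}(ii) to the core, that is, the subsegment on $[a,m-a']$, with $r=\lambda^{R_0}$. Every point of the resulting set $\mathcal D$ generates the word $w^{a,a'}$. Thus
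\begin{equation}\label{eq:core}
\omega(w^{a,a'})\le C\,\nu(\Q_{w^{a,a'}}).
\end{equation}

\emph{Step 3: summation.} Choose one orbit segment for each $w\in\W$. Those without free times contribute at most $Ce^{-\gamma m}$. For given $(a,a')$, the others contribute at most $C\omega(\mathcal O_a)\omega(\mathcal O_{a'})$ times the total weight of their distinct cores, by Lemma~\ref{lem:weights}. Distinct words of equal length are generated by disjoint sets of states. Step 1 and \eqref{eq:core} now give \eqref{eq:compare}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cyclic}}

Let $\rho$ be the spectral radius of $M_\beta$. Let $E$ be its dominant real invariant subspace, of dimension $1$ or $2$, and let $E'$ be the invariant complement. In a suitable inner product, $\rho^{-1}M_\beta|_E$ is $\pm1$ or an irrational rotation. Also $\|M_\beta^j|_{E'}\|\le C\rho_1^j$ for some $0<\rho_1<\rho$.

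The set $\Q_\beta$ is defined by finitely many inequalities $q_i>0$ or $q_i\ge0$. Here $q_i(x)=\pm(M_{\beta'}x)\T N_k(M_{\beta'}x)$ for a prefix $\beta'$ of $\beta$. The matrix $M_{\beta'}$ maps eigenvectors of $M_\beta$ to eigenvectors of a cyclically permuted product. By nonresonance, no $q_i$ vanishes identically on $E$.

\emph{Case 1: all $q_i$ are nonnegative on $E$.} By Lemma~\ref{lem:vol}(ii) and the Borel--Cantelli lemma, almost every $y\in E$ satisfies
\[
q_i(\rho^{-j}M_\beta^jy)\ge c(y)(j+1)^{-5}\qquad\text{for all }i\text{ and }j\ge0,
\]
with $c(y)>0$. Adding a small $y'\in E'$ changes the left side by $O(|y'|(\rho_1/\rho)^j)$. So $y+y'$ generates $\beta^\infty$ for all sufficiently small $y'$. By Fubini's theorem, these states form a set of positive measure, and $\ILA\le\avg(\beta)$. The test with $u=0$ gives $\liminf_lL_l(\U)\ge\avg(\beta)$.

\emph{Case 2: some $q_i$ is negative at a point of $E$.} Under iteration of $M_\beta$, every nonzero point of $E$ enters the open cone $\{q_i<0\}$. By compactness, there are $j_0$ and $c>0$ such that every $x\in\Q_{\beta^{j_0}}$ has an $E'$ component of norm at least $c|x|$.

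If $E'=\{0\}$, then $\W_l(\U)$ is empty for large $l$, and $L_l(\U)=\infty$. Otherwise, consider an orbit generating $w\in\W_l(\U)$, and apply this bound at the start of the last $j_0$ complete copies of $\beta$ in $w$. This gives $g(w)\le C\rho_1^{l/|\beta|}$. For $u=\dim E$, every factor $w$ of $\beta^\infty$ satisfies
\[
s_i(M_w)\asymp\rho^{|w|/|\beta|}\quad(i\le u),\qquad s_{u+1}(M_w)\le C\rho_1^{|w|/|\beta|}.
\]
Hence $\kappa_u$ is bounded away from zero and $u$ is accepted for large $l$. With $t=0$, the sum in \eqref{eq:test} has at most $|\beta|$ terms, and they all tend to zero. So $L_l(\U)=\infty$ for all large $l$.\qed

\end{document}
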